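# Extrapolated $k$-Distances for Anomaly Detection in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether any weighting of nearest-neighbor distances can detect anomalies when the sample size $n$ is only polynomial in the dimension $d$. The answer depends on the signs of the weights. On a nonparametric class of weakly dependent densities, every bagged $k$-distance with nonnegative weights ranks points by their distance to the mean whenever $\log n=o(d)$, and its AUC can tend to zero. We construct explicit signed weights, independent of the distribution, that reproduce the $k$-distances of an exponentially larger sample. Under a zero-freeness condition their relative error is $n^{-c/\log d}$ for polynomial and quasi-polynomial $n$, and this is minimax optimal up to the value of $c$. In the Huber model with unknown contamination proportion, the resulting detector uses only distances and no labels. With polynomially many observations it has exponentially small AUC regret, and it recovers the density ranking of the normal points to any prescribed accuracy.

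**Keywords:** anomaly detection, weighted $k$-distances, curse of dimensionality, analytic continuation, minimax rates, learning theory

## 1 Introduction

A distance-based anomaly detector sorts the distances from a query to the data and turns them into a score. Examples are the distance to the $k$-th neighbor (Ramaswamy et al., 2000), the distance-to-measure (Gu et al., 2019), and general weighted averages (Biau et al., 2011). Their usual justification is that a ball containing few observations is small, so its radius reflects the density at its center.

Cai et al. (2025) select the weights of a bagged $k$-distance by convex optimization over the probability simplex. In fixed dimension they prove an AUC regret of order $n^{-1/(d+2)}$, up to logarithms. Their benchmark contains data with $d=1555$, where this quantity exceeds $0.99$ even for a million observations. The usual justification does not apply there. With polynomially many observations, the nearest and farthest neighbors are typically almost equally far away (Beyer et al., 1999), and no ball that contains data is small. One would therefore like to know whether the sorted distances still determine the correct ranking, and which weights extract it.

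We show that they do, and that the weights must leave the simplex. After a change of variable, the curve $k\mapsto(k\text{-distance})$ is very close to an analytic function. A polynomial sample reveals a short arc of this function with high precision. Extrapolating the arc gives the radius of a ball of probability $e^{-\theta d}$, although such a ball contains no observation. We call the method *extrapolated $k$-distances for anomaly detection* (*EDAD*).

Our contributions are as follows.

*(i)* We give explicit weights that estimate this radius with relative error $n^{-c/\log d}$. We prove that no estimator improves the order $1/\log d$ of the exponent.

*(ii)* For weakly dependent random fields on $[0,1]^d$ with uniform anomalies, polynomially many unlabeled observations give EDAD an AUC regret of $e^{-cd}$. They also suffice to rank the normal points by density. The marginals, the interactions and the contamination proportion are all unknown.

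*(iii)* On the same class, nonnegative weights need exponentially many observations, even if they are chosen with labels and combined with bagging.

Section 2 describes the method and Section 3 states the main results. Section 4 contains the error and complexity analysis, and Section 5 gives examples. The proofs are in Section 6, and Section 7 concludes.

## 2 Methodology

Section 2.1 fixes notation, Section 2.2 identifies the quantity to be estimated, and Section 2.3 constructs the detector.

### 2.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the closed ball, $[d]=\{1,\dots,d\}$, and $\Phi$ for the standard normal distribution function. Let
$$\Omega_\delta:=\{z\in\mathbb C:\operatorname{dist}(z,[0,\infty))<\delta\}.$$
Positive constants $c,C$ may change from line to line. They never depend on $d$, $n$, the query or the particular distribution.

**Assumption 1.** The observations are i.i.d. from $\mathrm P=(1-\Pi)\mathrm P_0+\Pi\mathrm P_1$. The normal distribution $\mathrm P_0$ and the proportion $\Pi\in[0,1/2]$ are unknown. The anomaly distribution $\mathrm P_1$ can be simulated.

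Throughout, $X,X',X''\sim\mathrm P_0$ and $Y\sim\mathrm P_1$ are independent of each other and of the data. For a score $S$, put
$$\mathrm{AUC}(S):=\mathbb P(S(Y)>S(X))+\tfrac12\mathbb P(S(Y)=S(X)),$$
computed conditionally on the data. The regret $\mathrm{Reg}^{\mathrm{AUC}}(S)$ is the optimal AUC minus $\mathrm{AUC}(S)$.

### 2.2 Weighted $k$-Distances and Their Target

Let $R_{n,(k)}(x)$ be the distance from $x$ to its $k$-th nearest neighbor in $D_n=\{X_1,\dots,X_n\}$. Given $B$ disjoint bags of size $s$, the scores studied by Cai et al. (2025) are
$$R^B_w(x):=\frac1B\sum_{b=1}^B\sum_{k=1}^s w^b_kR^b_{s,(k)}(x),\qquad w_k^b\ge0,\quad\sum_kw_k^b=1.\tag{1}$$

In high dimension, shrinking a ball by a constant factor reduces its probability exponentially. The relevant radius is therefore
$$r_\theta(x):=\inf\{r:\mathrm P_0(B(x,r))\ge e^{-\theta d}\},\qquad\theta>0.$$
This is the population $k$-distance of an uncontaminated sample with $n/k=e^{\theta d}$.

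### 2.3 Extrapolated $k$-Distances for Anomaly Detection

**Weights.** Define
$$\vartheta(v):=\sqrt{1+v^2}-1,\qquad t(v):=v\sqrt{\frac2{1+\sqrt{1+v^2}}},\qquad v_\theta:=\sqrt{\theta^2+2\theta},$$
so that $t(v)^2/2=\vartheta(v)$ and $\vartheta(v_\theta)=\theta$. Fix $\alpha\in(0,1]$ and an integer $L\ge1$, and put $\tau:=1-e^{-v_\theta/\alpha}$. For $j=0,\dots,L$, let
$$y_j:=\frac j{L\sqrt d},\quad v_j:=-\alpha\log(1-y_j),\quad u_j:=\Phi\bigl(-\sqrt d\,t(v_j)\bigr),\quad w_j:=\prod_{i\ne j}\frac{\tau-y_i}{y_j-y_i}.$$
The $w_j$ are Lagrange extrapolation weights. They sum to one and, for large $d$, alternate in sign. On uncontaminated data our score is simply $\sum_jw_jR_{n,(\lceil nu_j\rceil)}(x)$.

**Contamination.** Simulate $n$ points from $\mathrm P_1$, and let $N(x,r)$ count those in $B(x,r)$. For a candidate proportion $p\in[0,1/2]$, the *extrapolated $k$-distance* is
$$S_p(x):=\sum_{j=0}^Lw_jR_{n,(k_j)}(x),\qquad k_j:=\min\bigl\{k:k-pN(x,R_{n,(k)}(x))\ge n(1-p)u_j\bigr\}.\tag{2}$$
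The minimum exists because $k=n$ qualifies.

**Algorithm 1 (EDAD).** *Input:* $2n$ observations and parameters $\alpha,\theta,L$.

1. Use the first $n$ observations to form $S_p$.
2. Pair each remaining observation $X_{n+i}$ with a newly simulated $Y_i\sim\mathrm P_1$.
3. For each multiple $p$ of $1/n$ in $[0,1/2]$, let $\widehat{\mathrm{err}}(p)$ be the fraction of pairs with $S_p(X_{n+i})>S_p(Y_i)$, counting ties as one half.
4. Put $\widehat\Pi:=\min\{1/2,\ 2\min_p\widehat{\mathrm{err}}(p)\}$.

*Output:* the anomaly score $\widehat S:=S_{\widehat\Pi}$.

## 3 Theoretical Results

We state the assumptions in Section 3.1, the rates for $r_\theta$ in Section 3.2, and the results on anomaly detection in Section 3.3. Section 3.4 compares them with earlier work.

### 3.1 Regularity Assumptions

Let
$$Z_x(\lambda):=\mathbb Ee^{-\lambda|x-X|^2},\qquad\psi_x:=d^{-1}\log Z_x,\qquad\chi_x(z):=\psi_x(e^z-1)+z/2.$$

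**Assumption 2.** The point $x$ is *$\delta$-regular* for $\mathrm P_0$, where $\delta\in(0,1)$. This means:

- (i) **[Zero-freeness]** For $z\in\Omega_\delta$, the expectation $Z_x(e^z-1)$ converges absolutely and is nonzero. The holomorphic extension of $\chi_x$ satisfies $|\chi_x|\le1/\delta$ on $\Omega_\delta$.
- (ii) **[Nondegeneracy]** $(1+\lambda)^2\psi_x''(\lambda)\ge\delta$ for $\lambda\ge0$.
- (iii) **[Cramér condition]** $|Z_x(i\omega)|\le\exp(-\delta d\min\{\omega^2,1\})$ for $\omega\in\mathbb R$.

Condition (i) excludes a phase transition when $\mathrm P_0$ is tilted towards $x$. For two regular points, put
$$\Delta(x,x'):=\sup_{z\in\Omega_\delta}\bigl|e^{-z/2}(\chi_x(z)-\chi_{x'}(z))\bigr|.$$

Our main application is the following class.

**Assumption 3.** $\mathrm P_1$ is uniform on $[0,1]^d$, and $\mathrm P_0$ has a density $f_0\propto e^{-H}$ on $[0,1]^d$, where
$$H(x)=\sum_jV_j(x_j)+\sum_{J\subset[d],\,|J|\ge2}W_J(x_J).$$
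For every $j$, with $H_j:=V_j+\sum_{J\ni j}W_J$:

- (i) **[Weak dependence]** $\sum_{J\ni j}8^{|J|}\|W_J\|_\infty\le1/2$.
- (ii) **[Lipschitz continuity]** $|H_j(x)-H_j(x')|\le\sum_i\ell_{ji}|x_i-x_i'|$, with $\ell_{ji}\ge0$ and $\sum_i\ell_{ji}\le A$.

Interactions may have any order, and each coordinate may interact with all others. The density can have exponentially many modes. For each fixed $d$, the mixture satisfies the Lipschitz and boundedness assumptions of Cai et al. (2025). Proposition 8 shows that every point of the cube is regular and that $\Delta(X,X')$ is of order at most $d^{-1/2}$.

### 3.2 Convergence Rates of Extrapolated $k$-Distances

**Theorem 1.** For every $\delta\in(0,1)$ there are $\alpha_0,C_0>0$ with the following property. Given $\alpha\le\alpha_0$ and $\theta>0$, there are $c,C$ such that the following holds under Assumption 1 whenever
$$d\ge C,\qquad1\le L\le c\log d,\qquad n\ge d^{3L}.$$
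Let $x,x'$ be $\delta$-regular, and put $\beta_L:=C_0\tau^L/(1-\tau)$. With probability at least $1-8e^{-2d}$, simultaneously for all $p\in[0,1/2]$ with $|p-\Pi|\le d^{-L}$,
$$|S_p(x)-r_\theta(x)|\le\beta_L\sqrt d+d^{-1/4},\tag{3}$$
$$\bigl|S_p(x)-S_p(x')-(r_\theta(x)-r_\theta(x'))\bigr|\le\beta_L\sqrt d\,\Delta(x,x')+2d^{-1/4}.\tag{4}$$
In particular, if $d^3\le n\le d^{c\log d}$ and $L=\lfloor\log n/(3\log d)\rfloor$, the right side of (3) is at most $C\sqrt d\,n^{-c/\log d}$.

Since $r_\theta(x)$ is of order $\sqrt d$, inequality (3) bounds the relative error. Radii at two typical normal points differ by only $O(1)$, and (4) resolves this finer scale.

The next theorem shows that the exponent has the right order.

**Theorem 2.** There is $\delta_0>0$ such that for every $\theta>0$ there are $c,C$ with the following property. Let $d\ge C$ and $d\le n\le d^{c\log d}$. For every estimator $\widehat r$ based on $n$ uncontaminated observations, there is a $\mathrm P_0$ for which the origin is $\delta_0$-regular and
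$$\mathbb P\bigl(|\widehat r-r_\theta(0)|\ge\sqrt d\,n^{-C/\log d}\bigr)\ge1/3.$$

### 3.3 Sample Complexity of EDAD

**Theorem 3.** For every $A$ there is $C_A$ with the following property. For each $\varepsilon\in(0,1/2)$ there are parameters $\alpha$, $\theta$, $L\le\varepsilon^{-C_A}$ and constants $c,d_0$, depending only on $(A,\varepsilon)$, such that the following holds. Let Assumptions 1 and 3 hold with $\int f_0\log f_0\ge\varepsilon d$. If $d\ge d_0$ and $n\ge d^{3L}$, then the output of Algorithm 1 satisfies
$$\mathbb E\,\mathrm{Reg}^{\mathrm{AUC}}(\widehat S)\le1-\mathbb E\,\mathrm{AUC}(\widehat S)\le e^{-cd},\tag{5}$$
$$\mathbb P\bigl(\log f_0(X)\ge\log f_0(X')+\varepsilon\sqrt d,\ \ \widehat S(X)\ge\widehat S(X')\bigr)\le\varepsilon.\tag{6}$$

The entropy condition asks that $\mathrm P_0$ differ from $\mathrm P_1$ by $\varepsilon$ nats per coordinate. The scale $\sqrt d$ in (6) is that of the fluctuations of $\log f_0(X)$. Thus EDAD separates anomalies from normal points and also orders the normal points by density.

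Nonnegative weights behave very differently.

**Theorem 4.** Fix $A$, $\Pi$ and $\varepsilon>0$. Let Assumptions 1 and 3 hold, and suppose that $\mathbb EX$ is the center $o$ of the cube. If $d\to\infty$, $s\to\infty$ and $\log(Bs)=o(d)$, then
$$\mathbb P\bigl(|X-o|^2\ge|X'-o|^2+\varepsilon\sqrt d,\ \ R^B_w(X)\le R^B_w(X')\text{ for some }w\text{ as in (1)}\bigr)\to0.$$

The weights are inside the probability, so the theorem covers every rule for selecting them. Section 5 gives a density for which all these scores misrank half of the normal pairs, and another for which their AUC tends to zero.

### 3.4 Comments and Discussions

Negative nearest-neighbor weights were used for bias reduction by Samworth (2012). Okuno and Shimodaira (2020) obtained them by extrapolating to $k=0$. Both works fix $d$ and expand around small balls. Our expansion starts at balls containing half of the data, and its small parameter is $d^{-1/2}$.

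The relation between ball probabilities and the Legendre transform of $\psi_x$ is standard in lossy source coding (Dembo and Kontoyiannis, 2002). Biroli and Mézard (2024) use the same transform to analyze kernel density estimates with exponentially many observations. Their models include product densities and high-temperature fields.

The tendency of distance-based scores to follow the distance to the mean was observed by Angiulli (2020) for $k$-distances and by Kauffmann et al. (2020) for kernels. Theorem 4 establishes it uniformly over weights and bags, for dependent coordinates and every subexponential sample size.

Continuing the logarithm of a zero-free partition function is the idea behind the interpolation method of Barvinok (2016). There the model is known and Taylor coefficients are computed exactly. Here the model is unknown, and the continuation is carried out linearly on order statistics. Validation against simulated anomalies follows Steinwart et al. (2005).

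Methods that use the coordinates and fit a specified graphical model can already have polynomial sample complexity (see, e.g., Shah et al., 2021). To our knowledge, Theorem 3 is the first such guarantee for recovering a high-dimensional density ranking with a weighted $k$-distance.

Our results have three limitations. First, the exponent $L$ is large and unoptimized, and Theorem 2 proves optimality only for estimating $r_\theta$. Second, mixtures of separated clusters generally violate Assumption 2. Third, the weights amplify small errors, which is why we assume that $\mathrm P_1$ is known when the data are contaminated.

## 4 Error and Complexity Analysis

Section 4.1 decomposes the error in Theorem 1. Section 4.2 connects radii with densities, and Section 4.3 gives the running time.

### 4.1 Error Analysis for Extrapolated $k$-Distances

In this subsection $x,x'$ are $\delta$-regular, and $I_x(\lambda):=\lambda\psi_x'(\lambda)-\psi_x(\lambda)$. We first construct the function to be extrapolated.

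**Proposition 5.** There are $\eta,C_0$, depending only on $\delta$, and a holomorphic map $z_x:\Omega_\eta\to\Omega_{\delta/2}$ with the following properties. It is real and increasing on the real axis, and $\lambda_x(v):=e^{z_x(v)}-1$ satisfies $\lambda_x(0)=0$ and $I_x(\lambda_x(v))=\vartheta(v)$ there. The function
$$\varrho_x(v):=\sqrt{-\psi_x'(\lambda_x(v))}$$
is holomorphic on $\Omega_\eta$. On this set,
$$|\varrho_x|\le C_0,\qquad|\varrho_x-\varrho_{x'}|\le C_0\Delta(x,x'),$$
$$|z_x(v)-2v|\le C_0,\qquad|z_x(v)-z_{x'}(v)|\le C_0|e^v|\Delta(x,x').$$

Near $v=0$, this function describes the radii that the sample can see.

**Proposition 6.** For $d\ge C$, there is a holomorphic function $\widetilde\varrho_x$ on $\{|v|<c\}$, real on the real axis, such that $|\widetilde\varrho_x-\varrho_x|\le C/d$ and
$$\bigl|\mathrm P_0\bigl(B(x,\sqrt d\,\widetilde\varrho_x(v))\bigr)-\Phi\bigl(-\sqrt d\,t(v)\bigr)\bigr|\le e^{-cd},\qquad-c<v<c.$$

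The correction must be holomorphic for our purpose. Extrapolation can multiply an arbitrary error by a factor of order $d^{L/2}$, but it multiplies a holomorphic error by only $C^L$.

At $v_\theta$, the same function describes the target.

**Proposition 7.** For $d\ge C$, we have $|r_\theta(x)-\sqrt d\,\varrho_x(v_\theta)|\le Cd^{-1/2}\log d$, where $C$ depends on $(\delta,\theta)$. Moreover,
$$\varrho_{x'}(v_\theta)^2-\varrho_x(v_\theta)^2\ge\frac{\psi_x(\lambda)-\psi_{x'}(\lambda)}\lambda\qquad\text{at }\lambda=\lambda_x(v_\theta).\tag{7}$$
Inequality (7) also holds if $x$ and $x'$ refer to different distributions.

These propositions lead to the decomposition $S_p(x)-r_\theta(x)=(I)+(II)+(III)+(IV)$, where
$$\begin{aligned}(I)&:=\sqrt d\Bigl(\sum_jw_j\varrho_x(v_j)-\varrho_x(v_\theta)\Bigr),&(II)&:=\sqrt d\sum_jw_j(\widetilde\varrho_x-\varrho_x)(v_j),\\(III)&:=\sum_jw_j\bigl(R_{n,(k_j)}(x)-\sqrt d\,\widetilde\varrho_x(v_j)\bigr),&(IV)&:=\sqrt d\,\varrho_x(v_\theta)-r_\theta(x).\end{aligned}$$

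### 4.2 From Radii to Densities

**Proposition 8.** Under Assumption 3, every $x\in[0,1]^d$ is $\delta$-regular for some $\delta=\delta(A)$, and $\mathbb E\Delta(X,X')^2\le C/d$. The last bound remains true if $X,X'$ are drawn from any other density satisfying Assumption 3.

For $\lambda\ge1$ and $u\in[0,1]$, let $\kappa_\lambda(u):=\sqrt{\lambda/\pi}\int_0^1e^{-\lambda(u-y)^2}dy$. This factor accounts for the boundary of the cube.

**Proposition 9.** Under Assumption 3, for $\lambda\ge1$ and $x\in[0,1]^d$,
$$\log Z_x(\lambda)=\log f_0(x)+\frac d2\log\frac\pi\lambda+\sum_j\log\kappa_\lambda(x_j)+O(d\lambda^{-1/2}),\tag{8}$$
$$\operatorname{Var}\bigl(\log Z_X(\lambda)-\log f_0(X)\bigr)\le Cd\lambda^{-1/2}.\tag{9}$$
The constants depend only on $A$.

### 4.3 Complexity Analysis

One evaluation of (2) computes and sorts $2n$ distances, which takes $O(nd+n\log n)$ operations. In Algorithm 1, the distances from each validation point are sorted once and scanned for each candidate $p$. The total is $O(n^2d+n^3)$. For fixed $A$ and $\varepsilon$, Theorem 3 is therefore attained in time polynomial in $d$.

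## 5 Examples

The following examples are analytic; we report no numerical experiments. The first two are nonuniform product densities $f_0(x)=\prod_jg(x_j)$, so Theorem 3 applies to them for all small $\varepsilon$.

**AUC zero against AUC one.** Let $g(u)\propto\exp((u-1/2)^2)$. Its mean is $1/2$, and its variance is $1/12+\gamma$ for some $\gamma>0$. Given an observation $X_i$, the difference $|X-X_i|^2-|Y-X_i|^2$ is a sum of $d$ independent terms in $[-1,1]$, each with mean $\gamma$. By Hoeffding's inequality, $Y$ is closer than $X$ to every observation, except with probability $ne^{-\gamma^2d/2}$. Hence
$$\mathbb E\sup_w\mathrm{AUC}(R^B_w)\le ne^{-\gamma^2d/2},$$
whereas EDAD has expected AUC at least $1-e^{-cd}$ at polynomial $n$.

**A ranking unrelated to the density.** Let $g(u)\propto\exp(\cos\varphi\,(u-1/2)^2+\sin\varphi\cos4\pi u)$. Under $g$, the covariance of $(u-1/2)^2$ and $\log g(u)$ is positive for $\varphi=0$ and negative for $\varphi=\pi$. Choose $\varphi$ so that it vanishes. By the central limit theorem, $|X-o|^2$ and $\log f_0(X)$ are then asymptotically independent after standardization. In the regime of Theorem 4, every score (1) misranks asymptotically half of the normal pairs, and reversing the score does not help. By (6), EDAD misranks a fraction $O(\varepsilon)$.

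**Gaussian data.** Let $\mathrm P_0=N(0,\Sigma)$, with eigenvalues $\sigma_j\in[1/A,A]$. In an eigenbasis,
$$\psi_x(\lambda)=-\frac1d\sum_j\Bigl(\frac12\log(1+2\sigma_j\lambda)+\frac{\lambda x_j^2}{1+2\sigma_j\lambda}\Bigr).$$
This formula shows that every $x$ with $|x|^2\le2Ad$ is $\delta(A)$-regular. Theorem 1 thus also covers correlations that are not weak.

## 6 Proofs

Sections 6.1 and 6.2 treat the estimation of $r_\theta$. Sections 6.3 and 6.4 treat random fields and anomaly detection. We drop the subscript $x$ where possible and write $U:=|x-X|^2$.

### 6.1 Proofs Related to Section 4.1

**Proof of Proposition 5.** Put $\lambda=e^z-1$, $a:=1/2-\chi'$ and $q:=a-a'$. Regarding $I$ as a function of $z$, differentiation gives
$$-\psi'(\lambda)=e^{-z}a,\qquad(1+\lambda)^2\psi''(\lambda)=q,$$
$$I=z/2-\chi-(1-e^{-z})a,\qquad I'=(1-e^{-z})q.$$
By Cauchy's estimates, $a$ and $q$ are bounded on $\Omega_{\delta/2}$. For $z\ge0$,
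$$q(z)\ge\delta,\qquad a(z)=\int_z^\infty e^{z-u}q(u)\,du\ge\delta,\qquad I(z)\ge\delta(z-1+e^{-z}).$$

We use one further consequence of Cauchy's estimates. If a bounded holomorphic function on a half-strip is at least $c$ on $[0,\infty)$, its real part is at least $c/2$ on a thinner half-strip. The new width depends only on the given bounds.

The function $I$ has a double zero at the origin and equals $z/2+O(1)$. Hence $K:=I(2+I)/z^2$ is holomorphic, bounded, and at least $c$ on $[0,\infty)$. On a thinner half-strip, $K$ and $a$ have real parts at least $c$. There we define $v(z):=z\sqrt{K(z)}$. Then $\vartheta(v(z))=I(z)$ for real $z$, and $v(z)=z/2+O(1)$. The derivative
$$v'(z)=\frac{(1+I)(1-e^{-z})}z\cdot\frac q{\sqrt K}$$
is bounded, and is at least $c$ on $[0,\infty)$. Thus $\operatorname{Re}v'\ge c$ on some $\Omega_{\delta'}$. This set is convex, so
$$|v(z)-v(z')|\ge c|z-z'|\qquad(z,z'\in\Omega_{\delta'}).\tag{10}$$
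The map $v$ sends $[0,\infty)$ onto itself. By (10) and Rouché's theorem, $v(\Omega_{\delta'/2})$ contains $\Omega_\eta$ with $\eta=c\delta'/2$. Let $z_x$ be the inverse on $\Omega_\eta$. Then $z_x(v)=2v+O(1)$, and $\varrho_x=e^{-z_x/2}\sqrt{a(z_x)}$ is bounded.

For two points, write $\Delta=\Delta(x,x')$. Cauchy's estimates and the double zero at the origin give
$$|a_x-a_{x'}|\le C\Delta|e^{z/2}|,\qquad|I_x-I_{x'}|\le C\Delta|e^{z/2}|\min\{|z|^2,1\}.$$
It follows that $|K_x-K_{x'}|\le C\Delta|e^{z/2}|/(1+|z|)$, and so $|v_x-v_{x'}|\le C\Delta|e^{z/2}|$. By (10), $|z_x(v)-z_{x'}(v)|\le C\Delta|e^v|$. On the segment between these two points, $|e^{-z/2}|$ is of order $|e^{-v}|$. Therefore $|\varrho_x-\varrho_{x'}|\le C\Delta$. ∎

**Proof of Proposition 6.** Near zero we use $t=t(v)$ as the coordinate. Write $\lambda(t)$ and $G(t):=-\psi'(\lambda(t))=\varrho^2$. These functions are holomorphic and bounded on a fixed disc. We have $I(\lambda(t))=t^2/2$, and $G$ is decreasing on the real axis.

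*Step 1: a saddlepoint formula.* We use the contour shift of Daniels (1954). Choose $\omega_0\in(0,1)$ so that $\operatorname{Re}\psi''\ge\delta/2$ on $|\lambda|\le2\omega_0$. Define
$$E(\lambda,\omega):=\psi(\lambda+i\omega)-\psi(\lambda)-i\omega\psi'(\lambda).$$
By Taylor's formula, $\operatorname{Re}E\le-\delta\omega^2/4$ for complex $|\lambda|\le\omega_0$ and real $|\omega|\le\omega_0$.

Add to $U$ an independent $N(0,\sigma^2)$ variable, with $\sigma=e^{-\delta\omega_0^2d/2}$. By Fourier inversion and Assumption 2(iii), the sum has density
$$g(u)=\frac1{2\pi}\int_{-\omega_0}^{\omega_0}Z(i\omega)e^{i\omega u}d\omega+O(\sigma).$$
This density is bounded. Hence the added noise changes the distribution function of $U$ by $O(\sqrt\sigma)$.

Let $u=dG(t)$, with $t$ real and $|t|\le r_0$ for a small constant $r_0$. Shift the segment $[-i\omega_0,i\omega_0]$ by $\lambda(t)$. On the two connecting segments,
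$$\operatorname{Re}(\psi(\zeta)+\zeta G(t))\le-\delta\omega_0^2/4+Cr_0\le-c.$$
On the shifted segment, $\psi(\zeta)+\zeta G(t)=-t^2/2+E(\lambda(t),\omega)$. With $\phi_d$ the density of $\xi\sim N(0,1/d)$, we obtain
$$d|G'(t)|\,g(dG(t))=\phi_d(t)b(t)+O(e^{-cd}),$$
$$b(t):=-G'(t)\sqrt{\frac d{2\pi}}\int_{-\omega_0}^{\omega_0}e^{dE(\lambda(t),\omega)}d\omega.$$
By the bound on $\operatorname{Re}E$, the function $b$ is holomorphic and bounded by $C$ on the complex disc $|t|\le r_0$. It is real on the real axis.

*Step 2: integration.* Let $b_m$ be the Taylor polynomial of $b$ of degree $m=\lfloor r_0^2d/16\rfloor$. Its $j$-th coefficient is at most $Cr_0^{-j}$ in modulus, and $|b-b_m|\le Ce^{-cd}$ on $|t|\le r_0/2$. Since $\|\xi\|_{L^j}\le\sqrt{j/d}$, we also have $\|b_m(\xi)\|_{L^2}\le C$.

By Chernoff's bound, $U$ lies outside $[dG(r_0/2),dG(-r_0/2)]$ with probability at most $2e^{-dr_0^2/8}$. By the Cauchy–Schwarz inequality, the integral of $\phi_d|b_m|$ over $|t|>r_0/2$ is also exponentially small. Hence
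$$\mathbb P(U\le dG(t))=\int_t^\infty\phi_db_m+O(e^{-cd}),\qquad|t|\le r_0/2.$$
Taking $t=-r_0/2$ shows that $\mathbb Eb_m(\xi)=1+O(e^{-cd})$.

Stein's identity for polynomials, which can be checked on the Hermite basis, states that
$$\int_t^\infty\phi_d\,(b_m-\mathbb Eb_m(\xi))=\frac{\phi_d(t)h(t)}d,\qquad h(t):=\int_0^1\mathbb E\,b_m'\bigl(ut+\sqrt{1-u^2}\,\xi\bigr)du.$$
For complex $|t|\le r_0/4$ and $j\le m$, the argument of $b_m'$ has $L^j$ norm at most $r_0/2$. Thus $|h|\le M$ on that disc, for a constant $M$. We conclude that
$$\mathbb P(U\le dG(t))=\Phi(-\sqrt d\,t)+\phi_d(t)h(t)/d+O(e^{-cd}).\tag{11}$$

*Step 3: absorbing the correction.* Let $\Psi_t(y):=\int_0^ye^{tu-u^2/(2d)}du$. For small complex $t$ and large $d$, we have $|\Psi_t'-1|\le1/2$ on $|y|\le2M$. So $y\mapsto h(t)+y-\Psi_t(y)$ is a contraction of that disc. Its fixed point $y(t)$ is holomorphic, is real for real $t$, and satisfies $\Psi_t(y(t))=h(t)$.

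Since $\int_{t-y/d}^t\phi_d=\phi_d(t)\Psi_t(y)/d$, equation (11) becomes
$$\mathbb P(U\le dG(t))=\Phi\bigl(-\sqrt d\,(t-y(t)/d)\bigr)+O(e^{-cd}).$$
On a smaller disc, $t\mapsto t-y(t)/d$ has a holomorphic inverse $\widetilde t(t)=t+O(1/d)$. Take $\widetilde\varrho(v):=G(\widetilde t(t(v)))^{1/2}$. ∎

**Proof of Proposition 7.** For real $v$ near $v_\theta$, let $\lambda=\lambda_x(v)$ and $T:=U-d\varrho(v)^2$. Let $\mathbb E_\lambda$ denote expectation under the law tilted by $e^{-\lambda U}$. Then
$$\mathbb P(T\le0)=e^{-d\vartheta(v)}\,\mathbb E_\lambda\bigl[e^{\lambda T}\mathbf 1\{T\le0\}\bigr].\tag{12}$$
We have $\mathbb E_\lambda e^{-i\omega T}=e^{dE(\lambda,\omega)}$. For $|\omega|\le c$, this differs from $e^{-d\psi''(\lambda)\omega^2/2}$ by at most $Cd|\omega|^3e^{-cd\omega^2}$. By Esseen's smoothing inequality (Feller, 1971, XVI.3), the tilted law of $T$ is within Kolmogorov distance $C/\sqrt d$ of $N(0,d\psi''(\lambda))$. It therefore gives mass at least $d^{-1/2}$ to $[-C',0]$, for a large constant $C'$.

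The expectation in (12) thus lies between $cd^{-1/2}$ and $1$. Hence
$$\sqrt d\,\varrho(v_\theta)\le r_\theta(x)\le\sqrt d\,\varrho(v_\theta-Cd^{-1}\log d).$$
Since $\varrho'$ is bounded, the first claim follows.

By convexity, $\psi$ lies above its tangent at $\lambda_x(v_\theta)$, which is the line $-\theta-\lambda\varrho(v_\theta)^2$. Therefore
$$\varrho_x(v_\theta)^2=\max_{\lambda>0}\frac{-\theta-\psi_x(\lambda)}\lambda,$$
with the maximum at $\lambda_x(v_\theta)$. Using this value of $\lambda$ in the maximum for $x'$ gives (7). ∎

### 6.2 Proofs Related to Section 3.2

We need three properties of the weights.

**Lemma 10.** Suppose that $d^{-1/2}\le\tau$.

- (a) $\sum_j|w_j|\le(2e\sqrt d)^L$.
- (b) If $F$ is holomorphic and $|F|\le M$ on the unit disc, then $|\sum_jw_jF(y_j)-F(\tau)|\le M\tau^L/(1-\tau)$.
- (c) If $F$ is holomorphic and $|F|\le M$ on $|y|<r$, where $r\ge2d^{-1/2}$, then $|\sum_jw_jF(y_j)|\le2M\sum_{l=0}^L(2/r)^l$.

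**Proof.** For (a), sum the bounds $|w_j|\le(L\sqrt d)^L/(j!(L-j)!)$ and use $L!\ge(L/e)^L$.

For (b), Hermite's formula gives
$$F(\tau)-\sum_jw_jF(y_j)=\frac1{2\pi i}\oint\frac{F(y)}{y-\tau}\prod_{j=0}^L\frac{\tau-y_j}{y-y_j}\,dy.$$
Let the contour tend to the unit circle and use $(\tau-y_j)/(1-y_j)\le\tau$.

For (c), Cauchy's formula bounds the divided difference $F[y_0,\dots,y_l]$ by $2M(2/r)^l$. Insert this into Newton's form of the interpolant. ∎

**Proof of Theorem 1.** Take $\alpha_0=\min\{\eta/2,1\}$. The map $y\mapsto-\alpha\log(1-y)$ sends the unit disc into $\Omega_{2\alpha}\subset\Omega_\eta$. It sends $y_j$ to $v_j$ and $\tau$ to $v_\theta$. Proposition 5 and Lemma 10(b) give $|(I)|\le\beta_L\sqrt d$. Applied to $\varrho_x-\varrho_{x'}$, they show that the terms $(I)$ at $x$ and $x'$ differ by at most $\beta_L\sqrt d\,\Delta(x,x')$.

Proposition 6 and Lemma 10(c) give $|(II)|\le C^L/\sqrt d$.

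For $(III)$, let $F_0$ and $F_1$ be the distribution functions of the distance to $x$ under $\mathrm P_0$ and $\mathrm P_1$. Let $F_n$ and $F_{1,n}$ be the empirical ones for the observed and the simulated points. Then
$$R_{n,(k_j)}(x)=\min\{r:\widehat F(r)\ge u_j\},\qquad\widehat F:=\frac{F_n-pF_{1,n}}{1-p}.$$
By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), each empirical function is uniformly within $d^{-L}$ of its mean, except with probability $2e^{-2nd^{-2L}}\le2e^{-2d}$. For $x$ and $x'$ together there are four such functions. When all four bounds hold, the identity
$$(1-p)(\widehat F-F_0)=(F_n-\mathbb EF_n)-p(F_{1,n}-F_1)+(p-\Pi)(F_0-F_1)$$
gives $\|\widehat F-F_0\|_\infty\le5d^{-L}$ for every admissible $p$.

The numbers $\sqrt d\,t(v_j)$ are bounded. By Proposition 6, the values of $F_0(\sqrt d\,\widetilde\varrho(v))$ at $v=v_j\pm C'd^{-L-1/2}$ therefore lie on opposite sides of $u_j$, at distance more than $5d^{-L}$, if $C'$ is large. Thus $|R_{n,(k_j)}(x)-\sqrt d\,\widetilde\varrho(v_j)|\le Cd^{-L}$. Lemma 10(a) now gives $|(III)|\le C^L/\sqrt d$.

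Proposition 7 bounds $(IV)$. For $L\le c\log d$ and large $d$, the last three terms total at most $d^{-1/4}$. This proves (3) and (4). The final claim follows by substituting the value of $L$. ∎

**Proof of Theorem 2.** Let $M:=12+\lceil3\log n/\log d\rceil$ and $\sigma_j:=1+j/M$ for $0\le j\le M$. Define
$$\psi^\pm(\lambda):=-2^{-M}\sum_{j:\,(-1)^j=\pm1}\binom Mj\log(1+\sigma_j\lambda).$$
Then $Z^\pm:=e^{d\psi^\pm}$ is the Laplace transform of a sum $U^\pm$ of independent gamma variables. Their scales lie in $[1,2]$ and their shapes total $d/2$. Let $\mathrm P_0^\pm$ be the rotation-invariant law under which $|X|^2$ is distributed as $U^\pm$.

The origin is $\delta_0$-regular for both laws, with an absolute constant $\delta_0$. Indeed, $\chi^\pm$ is a combination, with total weight $1/2$, of the functions $-\log(\sigma_j-(\sigma_j-1)e^{-z})$. These are bounded where $|e^{-z}|\le3/2$. Moreover, $(1+\lambda)^2(\psi^\pm)''\ge1/2$ and $|Z^\pm(i\omega)|\le(1+\omega^2)^{-d/4}$.

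The difference $\psi^+-\psi^-$ is an $M$-th finite difference in $\sigma$. With $\bar\sigma$ the average of $M$ independent uniform variables on $[1,2]$,
$$\psi^+(\lambda)-\psi^-(\lambda)=\frac{(M-1)!}{(2M)^M}\,\mathbb E\Bigl(\frac\lambda{1+\bar\sigma\lambda}\Bigr)^M.\tag{13}$$
The value of $\lambda$ in (7) lies between two positive constants, so (13) is at least $c_1^M$ there, for some $c_1=c_1(\theta)>0$. If the constant in $n\le d^{c\log d}$ is small enough, $c_1^M\ge d^{-1/2}$ for large $d$. Proposition 7 then gives
$$r^-_\theta(0)-r^+_\theta(0)\ge2\sqrt d\,n^{-C/\log d}.\tag{14}$$

On the imaginary axis, (13) and Bernoulli's inequality give
$$|Z^+(i\omega)-Z^-(i\omega)|\le d|\omega|^M(1+\omega^2)^{-d/4}\le\frac{d\,(4M/d)^{M/2}}{1+\omega^2}.$$
By Fourier inversion, the densities of $U^\pm$ differ by at most $d(4M/d)^{M/2}$. Both variables are stochastically dominated by a chi-squared variable with $d$ degrees of freedom, so they exceed $2d$ with probability at most $e^{-cd}$. For large $d$, it follows that
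$$\mathrm{TV}(\mathrm P_0^+,\mathrm P_0^-)\le d^{3-M/3}\le\frac1{nd}.$$
The two laws of the sample are thus within total variation $1/d$. By (14), the two error probabilities of any estimator sum to at least $1-1/d$. ∎

### 6.3 Proofs Related to Section 4.2

Here constants depend only on $A$. Normalize $V_j(0)=0$, so that $|V_j|\le A+1$.

Changing $x_i$ alters the conditional law of the $j$-th coordinate by at most $4\sum_{J\supset\{i,j\}}\|W_J\|_\infty$ in total variation. These Dobrushin coefficients have row and column sums at most $1/2$. Under that condition, Wu (2006, Theorems 2.1 and 4.3) proves that for bounded $F$,
$$\operatorname{Var}F(X)\le2\sum_j\mathbb E\operatorname{Var}_jF(X),\qquad\mathbb P(F(X)-\mathbb EF(X)\ge u)\le e^{-u^2/(2d\beta^2)}.\tag{15}$$
Here $\operatorname{Var}_j$ is the variance given all coordinates but the $j$-th, and $\beta$ bounds the change in $F$ when one coordinate changes.

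**Proof of Proposition 8.**

*Step 1: single coordinates.* Let $z\in\Omega_{2\delta}$ and $\lambda=e^z-1=\lambda_1+i\lambda_2$. For small $\delta$ we have $1+\lambda_1\ge1/2$ and $|\lambda_2|\le3\delta(1+\lambda_1)$. Put
$$\zeta_j(\lambda):=\int_0^1e^{-V_j(y)-\lambda(x_j-y)^2}dy.$$
Then $\zeta_j(\lambda_1)$ is of order $(1+\lambda_1)^{-1/2}$. Under the corresponding probability measure, $(x_j-y)^2$ has mean at most $C/(1+\lambda_1)$. Hence
$$|\zeta_j(\lambda)/\zeta_j(\lambda_1)-1|\le C\delta\le1/2.$$
So $\log\zeta_j(\lambda)+z/2$ is holomorphic and bounded. The complex measure $m_j(dy):=e^{-V_j(y)-\lambda(x_j-y)^2}dy/\zeta_j(\lambda)$ has total mass one and total variation at most two.

*Step 2: interactions.* We use the polymer expansion of Gruber and Kunz (1971). For $\Lambda\subset[d]$, let
$$\Xi(\Lambda):=\int\prod_{J\subset\Lambda}e^{-W_J}\prod_{j\in\Lambda}dm_j,\qquad\epsilon_J:=\|e^{-W_J}-1\|_\infty\le2\|W_J\|_\infty.$$
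Call a nonempty family $\gamma$ of sets $J$ *connected* if its intersection graph is connected, and write $\bar\gamma$ for its union. Let $M_l$ be the maximum over $j$ of $\sum_\gamma\prod_{J\in\gamma}4^{|J|}\epsilon_J$, where the sum runs over connected $\gamma$ with $j\in\bar\gamma$ and at most $l$ members.

Deleting a member $J\ni j$ leaves connected families with disjoint unions, each meeting $J$. Therefore
$$M_{l+1}\le\max_j\sum_{J\ni j}4^{|J|}\epsilon_J(1+M_l)^{|J|}.$$
Since $M_0=0$, Assumption 3(i) gives $M_l\le1$ for all $l$.

Expand $\prod_J(1+(e^{-W_J}-1))$ and isolate the connected family covering $j\in\Lambda$. This gives
$$\Xi(\Lambda)=\Xi(\Lambda\setminus\{j\})+\sum_{\gamma:\,j\in\bar\gamma\subset\Lambda}\mathcal K(\gamma)\,\Xi(\Lambda\setminus\bar\gamma),\qquad|\mathcal K(\gamma)|\le2^{|\bar\gamma|}\prod_{J\in\gamma}\epsilon_J.$$
By induction on $|\Lambda|$, every $\Xi(\Lambda)$ is nonzero and
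$$\Bigl|\frac{\Xi(\Lambda)}{\Xi(\Lambda\setminus\{j\})}-1\Bigr|\le\sum_\gamma|\mathcal K(\gamma)|\,2^{|\bar\gamma|-1}\le\frac12.$$
Add the coordinates one at a time and sum the principal logarithms of these ratios. This defines a holomorphic $\log\Xi([d])$ of modulus at most $d\log2$. It is real for real $z$, so it does not depend on the order of the coordinates. Adding $j$ last shows that changing $x_j$ changes it by at most $2\log2$.

Now
$$d\chi_x(z)=\sum_j(\log\zeta_j(\lambda)+z/2)+\log\Xi([d])-\log\int e^{-H}.$$
After decreasing $\delta$, this proves Assumption 2(i). It also shows that $x\mapsto d\chi_x(z)$ has bounded differences. By (15), $\mathbb E|\chi_X(z)-\chi_{X'}(z)|^2\le C/d$ on $\Omega_{2\delta}$, under any density in the class. By the mean value inequality, $\Delta(X,X')^2$ is at most a constant times the area integral of $|e^{-z}||\chi_X-\chi_{X'}|^2$ over $\Omega_{2\delta}$. Hence $\mathbb E\Delta(X,X')^2\le C/d$.

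*Step 3: conditions (ii) and (iii).* We use the coupling of Edwards and Sokal (1988). For $\lambda\ge0$, draw $T$ from the density proportional to $f_0(y)e^{-\lambda|x-y|^2}$. Given $T$, select each set $J$ independently with probability
$$1-e^{W_J(T_J)-\|W_J\|_\infty}\le2\|W_J\|_\infty.$$
Conditioning on the selection cancels the factors $e^{-W_J}$ of all unselected sets. The coordinates covered by no selected set are then independent of each other and of the rest, with laws $m_j$. The number $N$ of covered coordinates satisfies
$$\mathbb Ee^N\le\exp\Bigl(\sum_J2\|W_J\|_\infty e^{|J|}\Bigr)\le e^{d/2}.$$

Under $m_j$, the variable $(1+\lambda)(x_j-T_j)^2$ has density at least $c$ on $[0,1/4]$. Its variance is therefore at least $c$. Its characteristic function has modulus at most $e^{-\kappa}$, where $\kappa=c\min\{\omega^2,1\}\le1$. By conditioning and Jensen's inequality,
$$(1+\lambda)^2d\,\psi''(\lambda)\ge c\,\mathbb E(d-N)\ge cd/2.$$
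Taking $\lambda=0$, we likewise get $|Z(i\omega)|\le\mathbb Ee^{-\kappa(d-N)}\le e^{-\kappa d/2}$. ∎

**Proof of Proposition 9.** Let $T$ have density proportional to $e^{-\lambda|x-y|^2}$ on the cube. The remainder in (8) is exactly
$$Q(x):=\log\mathbb Ee^{H(x)-H(T)}.$$
The coordinates of $T$ are independent, with $|T_j-x_j|\le1$ and $\mathbb E|T_j-x_j|\le C\lambda^{-1/2}$. Also $|H(x)-H(T)|\le A\sum_j|T_j-x_j|$. Hence $|Q|\le Cd\lambda^{-1/2}$, which is (8).

Let $\nu$ be the law of $T$ tilted by $e^{-(H-H_j)}$. Then
$$Q(x)=\log\mathbb Ee^{(H-H_j)(x)-(H-H_j)(T)}+\log\mathbb E_\nu e^{H_j(x)-H_j(T)}.$$
The first term does not depend on $x_j$. The function $H-H_j$ oscillates by at most $2A$ in each coordinate, so $\mathbb E_\nu|T_i-x_i|\le C\lambda^{-1/2}$ for every $i$. By Assumption 3(ii), the second term is $O(\lambda^{-1/2})$. Thus $Q$ has bounded differences of size $C\lambda^{-1/2}$.

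Finally, $c\le\kappa_\lambda\le1$ and $\int_0^1(1-\kappa_\lambda)\le\lambda^{-1/2}$. Each coordinate of $X$ has conditional density at most $e^A$. So the first two absolute moments of $\log\kappa_\lambda$ at any coordinate of $X$ are $O(\lambda^{-1/2})$. Applying (15) to $Q(x)+\sum_j\log\kappa_\lambda(x_j)$ gives (9). ∎

### 6.4 Proofs Related to Section 3.3

**Proof of Theorem 3.** Take $\delta$ from Proposition 8 and $\alpha=\alpha_0$. Let $\theta=K\log(1/\varepsilon)$, where $K$ is large in terms of $A$. Write $\lambda_x:=\lambda_x(v_\theta)$. Since $\theta\le v_\theta\le\theta+1$, Proposition 5 gives
$$\varepsilon^{-K}\le\lambda_x\le\varepsilon^{-3K}\qquad\text{for all }x\in[0,1]^d.$$
Let $L$ be the least positive integer with $\beta_L\le\varepsilon^{4K}$. As $1-\tau\ge e^{-(\theta+1)/\alpha}$, we have $L\le\varepsilon^{-C_A}$.

Below, $c_1,C_1$ depend only on $A$, and $o(1)$ refers to $d\to\infty$. By Propositions 5 and 7, for $\gamma>0$,
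$$\psi_x(\lambda_x)-\psi_{x'}(\lambda_x)\ge\gamma\quad\Longrightarrow\quad r_\theta(x')-r_\theta(x)\ge c_1\gamma\varepsilon^{3K}\sqrt d-o(1).\tag{16}$$
Call $p\in[0,1/2]$ *accurate* if $|p-\Pi|\le d^{-L}$.

*Step 1: a normal point and an anomaly.* Since $\mathbb Ef_0(Y)=1$, Markov's inequality gives $\log f_0(Y)\le\varepsilon d/4$, except with probability $e^{-\varepsilon d/4}$. By (15), the point $x=X$ satisfies
$$\log f_0(x)\ge3\varepsilon d/4,\qquad\sum_j\log\kappa_{\varepsilon^{-K}}(x_j)\ge-C_1\varepsilon^{K/2}d,$$
except with probability $e^{-cd}$. The factor $\kappa_\lambda\le1$ increases with $\lambda$. So on these events (8) gives
$$\psi_X(\lambda_X)-\psi_Y(\lambda_X)\ge\varepsilon/2-C_1\varepsilon^{K/2}\ge\varepsilon/4.$$
By (16) and (3), with probability at least $1-e^{-cd}$, every accurate $p$ satisfies
$$S_p(Y)-S_p(X)\ge(c_1\varepsilon^{3K+1}/4-2\varepsilon^{4K})\sqrt d-o(1)>0.$$

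*Step 2: two normal points.* Apply (9) conditionally on $X''$, with $\lambda=\lambda_{X''}$. By Chebyshev's inequality,
$$d\,(\psi_X-\psi_{X'})(\lambda_{X''})\ge\log f_0(X)-\log f_0(X')-\varepsilon\sqrt d/2,$$
except with probability $C_1\varepsilon^{K/2-2}\le\varepsilon/4$. By Proposition 8, both $\Delta(X,X')$ and $\Delta(X,X'')$ are at most $C_1(\varepsilon d)^{-1/2}$, except with probability $\varepsilon/4$.

On these events, Proposition 5 gives $|\lambda_X-\lambda_{X''}|=O(d^{-1/2})$. By Cauchy's estimates, $\psi_X-\psi_{X'}$ has derivative $O(d^{-1/2})$ between these two values. So if $\log f_0(X)\ge\log f_0(X')+\varepsilon\sqrt d$, then
$$(\psi_X-\psi_{X'})(\lambda_X)\ge\frac\varepsilon{2\sqrt d}-O(1/d)\ge\frac\varepsilon{4\sqrt d}.$$
By (16) and (4), outside a further event of probability $8e^{-2d}$, every accurate $p$ then satisfies
$$S_p(X')-S_p(X)\ge c_1\varepsilon^{3K+1}/4-C_1\varepsilon^{4K-1/2}-o(1)>0.$$

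*Step 3: $\widehat\Pi$ is accurate.* Condition on the points used to form the scores. Then $\widehat{\mathrm{err}}(p)$ is an average of $n$ independent variables in $[0,1]$ with mean
$$\Pi/2+(1-\Pi)(1-\mathrm{AUC}(S_p))\ge\Pi/2.$$
By Hoeffding's inequality, all these averages are within $d^{-L}/4$ of their means, except with probability $2ne^{-n^{1/3}/8}\le e^{-cd}$.

Some grid value $p$ is accurate. For this value, Step 1 and Markov's inequality give $1-\mathrm{AUC}(S_p)\le d^{-L}/4$, except with probability $e^{-cd}$. Hence $\widehat\Pi$ is accurate with probability at least $1-e^{-cd}$. Steps 1 and 2 hold simultaneously for all accurate $p$, so (5) and (6) follow. ∎

**Proof of Theorem 4.**

*Step 1: normal order statistics.* For $m$ independent standard normal variables, let
$$\Gamma_m:=\max_k|\xi_{(k)}-\Phi^{-1}(k/(m+1))|.$$
We claim that $\mathbb E\Gamma_m\to0$. Represent uniform order statistics as ratios of sums of exponential variables. By the strong law of large numbers, the ratios $(m+1)\Phi(\xi_{(k)})/k$ and their reciprocals are bounded in probability, uniformly in $k$. Since $\Phi^{-1}(Ku)-\Phi^{-1}(u)\to0$ as $u\to0$ for fixed $K$, this controls the lower tail. The upper tail is symmetric, and the Glivenko–Cantelli theorem controls the middle. So $\Gamma_m\to0$ in probability. As a 1-Lipschitz function of the sample, $\Gamma_m$ has variance at most one. It is therefore uniformly integrable, which proves the claim.

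*Step 2: one component.* Condition on the labels of the $n=Bs$ observations. Consider the $m$ points of one bag that come from $\mu\in\{\mathrm P_0,\mathrm P_1\}$. Both laws satisfy Assumption 3 and have mean $o$. Define $G_x$ and $\Delta$ with respect to $\mu$, as in the proof of Proposition 6. Since $dG_x(0)$ is the mean squared distance to $x$,
$$dG_X(0)-dG_{X'}(0)=|X-o|^2-|X'-o|^2=:T.$$

For $x\in\{X,X'\}$, the variables $\xi_i:=-\Phi^{-1}(\mu(B(x,|x-X_i|)))$ are independent and standard normal. With probability tending to one, they are at most $\ell:=2\sqrt{\log(nd)}=o(\sqrt d)$ in modulus, for all bags, both components and both queries.

For $|t|\le\ell/\sqrt d$, changing $t$ by $1/d$ changes $\Phi(-\sqrt d\,t)$ by at least $e^{-o(d)}$. Proposition 6 therefore gives
$$|x-X_i|^2=dG_x(\xi_i/\sqrt d)+O(1).$$
Near zero, $|G_x'|\le C$ and $|G_X'-G_{X'}'|\le C\Delta(X,X')$. Hence the sorted squared distances from $X$ and from $X'$ differ by $T$, up to an error of
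$$C\sqrt d\,(\Gamma_m+\Gamma_m')+C\sqrt d\,\ell\,\Delta(X,X')+C.$$
Here $\Gamma_m'$ has the same law as $\Gamma_m$. By Proposition 8, the middle term is $O_{\mathbb P}(\ell)=o_{\mathbb P}(\sqrt d)$.

*Step 3: bags and weights.* Merging two sorted lists does not increase the largest entrywise error. Each component of positive proportion contributes $m\to\infty$ points to a bag, in probability. By Steps 1 and 2 and Markov's inequality, the errors
$$E_b:=\max_k\bigl|R^b_{s,(k)}(X)^2-R^b_{s,(k)}(X')^2-T\bigr|$$
satisfy $B^{-1}\sum_bE_b=o_{\mathbb P}(\sqrt d)$. On the event of Step 2, all distances lie in $[c\sqrt d,\sqrt d]$. So if $T\ge\varepsilon\sqrt d$, then for all weights in (1) simultaneously,
$$R^B_w(X)-R^B_w(X')\ge\frac\varepsilon2-\frac C{B\sqrt d}\sum_bE_b.$$
The right side is positive with probability tending to one. ∎

## 7 Conclusion

For weakly dependent data in high dimension, the sorted distances to a polynomial sample determine the density ranking, although all these distances are nearly equal. Nonnegative weights cannot in general recover that ranking from a subexponential sample, however they are tuned or bagged. Explicit signed weights recover it from a polynomial sample. They estimate the $k$-distances of an exponential sample at the minimax rate $n^{-\Theta(1/\log d)}$. The best dependence of the exponent $L$ on the accuracy, and the extension to mixtures of several unknown clusters, remain open.
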